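# Continuous Householder Products: How Many Reflections Does an Input-Dependent Layer Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Many neural layers build an orthogonal matrix by multiplying Householder reflections whose keys are predicted from the input. Their expressivity is usually justified by the Cartan–Dieudonné theorem, by which every orthogonal $n\times n$ matrix is a product of at most $n$ reflections. That theorem treats one matrix at a time, whereas a network must choose its keys continuously. We determine the number of reflections that universal approximation requires, up to an additive constant. For $n\ge3$ and inputs in $[0,1]^d$, it lies between $n+d-2$ and $n+d+3$. Below the lower bound, an explicit target forces the largest possible error on every key network, whatever its size. Learned delta-rule coefficients in $[0,2]$ and continuous diagonal gates in $[-1,1]$ change the count by at most a constant. Doubling the state removes the dependence on $d$: then $2n$ reflections represent every target exactly. For products of reflections, doubling is also necessary when $n$ is odd, and necessary up to one coordinate when $n$ is even.

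## 1 Introduction

A unit key $k\in\mathbb R^n$ defines the reflection $H_k=I-2kk^\top$. A *Householder layer* maps an input $x$ to
$$A(x)=H_{k_1(x)}\cdots H_{k_m(x)},\tag{1}$$
with keys computed by a network. Such layers appear in normalizing flows (Tomczak & Welling, 2016; van den Berg et al., 2018), sheaf networks (Bodnar et al., 2022), and linear RNNs such as DeltaProduct (Siems et al., 2025). Their cost grows with $m$, so the basic design question is how large $m$ must be.

The usual answer is $m=n$, by the Cartan–Dieudonné theorem. This is correct for a fixed matrix or a finite vocabulary. When the input is a real vector, such as the output of an earlier layer, the factorization must also depend continuously on it. To our knowledge, it was not known whether $n$ reflections, or any number depending only on $n$, make (1) a universal approximator on a cube.

We show that no such number exists and identify the correct count. Our main contributions are:

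- Universal approximation of continuous maps $[0,1]^d\to O(n)$ takes $n+d+O(1)$ reflections for every $n\ge3$ (Theorem 1). Three input coordinates already defeat the bound $m=n$.
- The same law holds for products of non-expansive delta-rule factors with any number of continuous diagonal gates, including Gated DeltaProduct (Theorem 2).
- With $n$ extra state coordinates, $2n$ reflections suffice for every $d$. With at most $2\lfloor(n-1)/2\rfloor$ extra coordinates, the count still grows linearly in $d$ (Theorem 3).

## 2 Background & Related Work

**Householder layers.** Mhammedi et al. (2017) parameterize a fixed recurrent matrix by reflections. Grazzi et al. (2025) and Siems et al. (2025) study input-dependent products of *delta factors* $I-\beta kk^\top$ with $\beta\in[0,2]$. Siems et al. (2026) add signed diagonal gates and show that $n-1$ factors are then necessary and sufficient for orthogonal matrices. These factorizations are pointwise, and their consequences for finite alphabets are unaffected by our results.

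**Continuous representations of rotations.** Topology is known to constrain networks that predict rotations (Falorsi et al., 2018; Zhou et al., 2019). For example, no continuous map assigns a unit quaternion to every 3D rotation. That obstruction needs a loop in the domain, and it disappears on a cube, where every rotation field has a continuous quaternion lift. The obstruction for reflections survives on a cube and grows with its dimension.

**Factorization with parameters.** The closest mathematical results concern other factors. Vaserstein (1988) factors null-homotopic matrix families into a number of elementary matrices bounded in terms of the matrix size and the dimension of the parameter space. Phillips (1994) shows that the number of exponentials needed for a unitary family is unbounded as that dimension grows. The dimension count in Theorem 3 is in the same spirit. Our sharp bounds use two further classical tools: the index of a family of Toeplitz operators (Atiyah, 1968), and the compact WY form of a Householder product (Schreiber & Van Loan, 1989; Puglisi, 1992).

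## 3 Motivation: From One Rotation to a Field of Rotations

We call a continuous matrix-valued map a *field*. Two small examples show the mechanisms behind our bounds.

**Two reflections.** Every rotation of $\mathbb R^3$ is a product of two reflections. If the rotation is nontrivial and has axis $y$, both keys must lie in $y^\perp$. Consider the field $\exp([y]_\times)$ on $[-1,1]^3$, where $[y]_\times$ is the cross-product matrix. On the unit sphere, a continuous first key would be a nowhere-zero tangent vector field. The hairy ball theorem forbids this. Our lower bound composes many such rotations and shows that their obstructions add up.

**Spare reflections.** The identity $H_kH_k=I$ holds for every $k$, so a cancelling pair can be turned in any direction without changing the product. Separating its two keys then produces a rotation in any plane containing $k$. Our upper bound shows that a linear dependence among the keys can play the role of a cancelling pair. Choosing a useful dependence continuously over $d$ parameters takes about $d$ spare keys.

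## 4 The Number of Reflections

Let $X=[0,1]^d$ and $\|A\|_\infty=\max_{x\in X}\|A(x)\|_2$. Define $h(n,d)$ as the least $m$ such that every field $Q:X\to O(n)$ is a uniform limit of products of at most $m$ reflections with continuous unit keys. Normalized outputs of feed-forward networks approximate all continuous unit keys, so $h(n,d)$ is also the threshold for network-predicted keys.

| Target and factors | Necessary | Sufficient |
|---|---|---|
| One matrix, reflections (Cartan–Dieudonné) | $n$ | $n$ |
| One matrix, signed gates (Siems et al., 2026) | $n-1$ | $n-1$ |
| Field, reflections **(Thm. 1)** | $n+d-2$ | $n+d+3$ |
| Field, delta factors and gates **(Thm. 2)** | $n+d-3$ | $n+d+3$ |
| Field, reflections, at most $n-2$ extra coordinates **(Thm. 3)** | $d/(2n)-1$ | $n+d+3$ |
| Field, reflections, $n$ extra coordinates **(Thm. 3)** | – | $2n$ |

**Theorem 1 (Cartan–Dieudonné with parameters).** *For $n\ge3$ and $d\ge1$,*
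$$n+2\left\lfloor\frac{d-1}{2}\right\rfloor\ \le\ h(n,d)\ \le\ n+d+3.$$
*There is a field $Q$ such that every product (1) with fewer reflections than the lower bound has $\|A-Q\|_\infty=2$. Every field $X\to O(n)$ has an exact continuous factorization into at most $2n+d+1$ reflections.*

Error $2$ means that, at some input, the layer sends a unit vector to the negative of its correct image. For $n=128$ and $d=2048$, universality requires at least $2174$ reflections.

*Proof sketch.* For the lower bound, put $j=\lfloor(d-1)/2\rfloor$. The target composes $j$ axis–angle rotations, like a chain of $j$ ball joints. It is constant on a copy of $(S^2)^j$ where every joint has made a full turn. Over this set, the target determines a stable complex vector bundle with nonzero $j$th Chern class. A factorization into $m$ reflections represents that bundle with rank $(m-n)/2$, which forces $m\ge n+2j$.

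For the upper bound, we extend a factorization across the cube in small steps. Before each step, we move the keys to a well-conditioned position without changing their product. This keeps the step size from shrinking to zero. Appendices A and B give the proofs.

**Learned coefficients and gates.** A *gated product with $m$ delta factors* is a product, in any order, of $m$ factors $I-\beta_i(x)k_i(x)k_i(x)^\top$ and any finite number of diagonal matrices. All parameters are continuous, with $\|k_i\|\le1$, $\beta_i\in[0,2]$, and diagonal entries in $[-1,1]$.

**Theorem 2 (Gates do not remove the dependence on $d$).** *For each $n\ge3$ there is $\varepsilon_n>0$ with the following property. For every $d\ge1$, there is a field $Q:X\to O(n)$ such that every gated product with $\|A-Q\|_\infty\le\varepsilon_n$ has at least $n-1+2\lfloor(d-1)/2\rfloor$ delta factors.*

*Proof sketch.* Near an orthogonal target, every factor is nearly orthogonal. No eigenvalue can cross zero, so the gates contribute only one constant sign matrix. We choose a target that is hard for all sign matrices at once (Appendix A.4).

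## 5 Trading Reflections for State Dimensions

A layer may act on $\mathbb R^{n+a}$ and expose only its first $n$ coordinates. The remaining coordinates can then carry a second rotation that cancels the obstruction.

**Theorem 3 (Doubling the state).** *Let $n\ge3$.*

1. *For every field $Q$ with values in $O(n)$, on any domain, $Q\oplus Q^\top$ is a product of $2n$ reflections whose keys are affine functions of $Q$. After a fixed change of basis, $n$ reflections and one constant signed gate suffice.*
2. *Let $a\le2\lfloor(n-1)/2\rfloor$. There is $\varepsilon'_n>0$ such that, for every $d$, some field $Q:X\to SO(n)$ has the following property. If $C\in O(n+a)$ is constant, the unit keys are continuous, and the leading $n\times n$ block of $H_{k_1}\cdots H_{k_m}C$ is uniformly within $\varepsilon'_n$ of $Q$, then $m\ge d/(2n)-1$.*

The construction in part 1 is compatible with recurrence, since the leading block of a product of these transitions is $Q(x_t)\cdots Q(x_1)$. For part 2, the extra coordinates are too few to cancel the top Pontryagin class of the target. Appendix C proves both parts.

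## 6 Conclusion

Continuity of the keys costs one reflection per input dimension. A Householder layer needs $n+d+O(1)$ factors for universality, with or without continuous gates. A state twice as large reduces this to $2n$.

**Limitations.** We do not determine the additive constant in Theorem 1. The lower bounds concern uniform error on a cube, so they do not exclude small average error or inputs confined to a lower-dimensional set. They do not cover discontinuous gates or expansive factors. Theorem 3(2) concerns orthogonal factors only and leaves $a=n-1$ open for even $n$.

**Future Work.** It remains to decide whether the lower bound in Theorem 1 is exact, and to find a matching upper bound for fields of arbitrary non-expansive matrices.

---

# Supplementary Material

- Appendix A proves the lower bounds in Theorems 1 and 2.
- Appendix B proves the upper bounds in Theorem 1.
- Appendix C proves Theorem 3.

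**Notation.** Vector norms are Euclidean and matrix norms are spectral. We write $\sigma_{\min}$ for the smallest singular value and $\operatorname{fix}(A)=\dim\ker(I-A)$.

## A Lower bounds

### A.1 The target

**Lemma 4 (Spheres in a cube).** *If $bj<d$, there are a compact set $Y\subset X$ and a continuous map $(y_1,\dots,y_j):X\to(\mathbb R^{b+1})^j$ that maps $Y$ homeomorphically onto $(S^b)^j$.*

*Proof.* Polar coordinates embed $S^b\times\mathbb R$ in $\mathbb R\times\mathbb R^b$. By induction, $(S^b)^j\times\mathbb R$ embeds in $\mathbb R^{bj+1}$. Scale and translate the image of $(S^b)^j\times\{0\}$ into $X$, and extend the inverse map by Tietze's theorem. For $j=0$, take a single point. ∎

In this appendix, take $b=2$ and $j=\lfloor(d-1)/2\rfloor$. Define
$$\rho(y)=\exp(2\pi[y]_\times)\oplus I_{n-3},\qquad F(x)=\rho(y_1(x))\cdots\rho(y_j(x)).$$
The matrix $\rho(y)$ rotates through $2\pi\|y\|$ about $y$. Hence $F=I$ on $Y$.

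**Proposition 5 (Reflection lower bound).** *Let $g\in O(n)$ have no eigenvalue $1$. If a product $A$ of $m$ reflections with continuous unit keys satisfies $\|A-Fg\|_\infty<\sigma_{\min}(I-g)$, then $m\ge n+2j$.*

Taking $g=-I$ gives the lower bound and the error claim of Theorem 1. We prove the proposition in the next two subsections.

### A.2 An invariant of the field

Let $\mathcal H\subset L^2(\mathbb R/2\pi\mathbb Z;\mathbb C^n)$ be the closed span of the nonnegative Fourier modes, and let $\Pi$ be the orthogonal projection onto it. A continuous loop $\ell$ in $U(n)$ defines the Toeplitz operator $\mathcal T_\ell\phi=\Pi(\ell\phi)$ on $\mathcal H$. We use the following standard facts (Atiyah, 1967, Appendix; Atiyah, 1968).

- The operator $\mathcal T_\ell$ is Fredholm, and its index is minus the winding number of $\det\ell$.
- A continuous family of loops over $Y$ has an index in $K^0(Y)$, the group of formal differences of complex vector bundles. This index is homotopy invariant and additive under pointwise products.
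- If the kernels have constant dimension, then the kernels and cokernels form vector bundles, and the index is $[\ker]-[\operatorname{coker}]$.

Concatenation of loops based at $I$ is naturally homotopic to their pointwise product, so the index is also additive under concatenation. We work modulo trivial bundles, which does not affect Chern classes.

Call a field $A:X\to U(n)$ *admissible* if it has no eigenvalue $1$ on $Y$. For $x\in Y$, write $A(x)=e^{i\Theta(x)}$, where $\Theta(x)$ is Hermitian with spectrum in $(0,2\pi)$. Then $\Theta$ is continuous. The *closing path*
$$u\longmapsto A(x)\,e^{iu(2\pi I-\Theta(x))},\qquad u\in[0,1],$$
joins $A(x)$ to $I$.

Since $X$ is contractible and $U(n)$ is connected, there is a continuous family of paths from $I$ to $A(x)$, defined for all $x\in X$. For $x\in Y$, follow this path by the closing path. Let $\iota(A)$ be minus the index of the resulting family of loops, modulo trivial bundles.

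Two choices of paths differ by a family of loops defined on all of $X$. Such a family is homotopic to a constant family and so has trivial index. Thus $\iota(A)$ does not depend on the choice. Choosing paths over $X\times[0,1]$ shows that $\iota$ is invariant under homotopies through admissible fields.

**Lemma 6 (The target has a nonzero Chern class).** *The class $c_j(\iota(Fg))\in H^{2j}(Y;\mathbb Z)$ is nonzero.*

*Proof.* Use the paths $\rho(uy_1(x))\cdots\rho(uy_j(x))\,g(u)$, where $g(u)$ is a fixed path from $I$ to $g$ in $U(n)$. Over $Y$, the resulting loop is the pointwise product of $j$ full turns and a loop that does not depend on $x$.

Up to reparameterization, the full turn about $y\in S^2$ acts as $e^{it}$ on a complex line $L_y\subset y^\perp\otimes\mathbb C$. It acts as $e^{-it}$ on $\overline L_y$ and as the identity on their orthogonal complement. Its Toeplitz operator therefore has cokernel $L_y$ and kernel $\overline L_y$.

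Taking real parts identifies $L$ with the tangent bundle of $S^2$ as a real bundle. Hence $c_1(L)=2\omega$ for a generator $\omega$ of $H^2(S^2;\mathbb Z)$. Let $L_r$ and $\omega_r$ be the pullbacks from the $r$th factor of $Y$. Since $\omega_r^2=0$,
$$\iota(Fg)=\sum_{r=1}^j\big([L_r]-[\overline L_r]\big),\qquad c(\iota(Fg))=\prod_{r=1}^j\frac{1+2\omega_r}{1-2\omega_r}=\prod_{r=1}^j(1+4\omega_r).$$
The top term is $4^j\omega_1\cdots\omega_j\ne0$. ∎

### A.3 Reflections bound the rank

**Lemma 7 (Rank of the invariant).** *If an admissible field $A$ is a product of $m$ reflections with continuous unit keys, then $\iota(A)$ is represented by a complex vector bundle of rank $(m-n)/2$.*

*Proof.* *Construct a positive loop.* Use the paths
$$u\longmapsto e^{i\pi u k_1k_1^\top}\cdots e^{i\pi u k_mk_m^\top},\qquad u\in[0,1].$$
Traverse this path and then the closing path, using a fixed smooth nondecreasing parameter that is stationary near the endpoints. For each $x\in Y$ we obtain a smooth loop $\ell(t)$. Put $M(t)=-i\ell(t)^*\ell'(t)$.

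On the first part of the loop, $M$ is $\pi u'(t)$ times a sum of $m$ rank-one orthogonal projections. On the second part, $M=u'(t)(2\pi I-\Theta)$. Thus $M(t)\succeq0$ and $\int M\,dt\succ0$.

Because $A$ is real, the spectrum of $\Theta$ is symmetric under $\theta\mapsto2\pi-\theta$. Hence $\operatorname{tr}\Theta=n\pi$, and $\det\ell$ has winding number
$$\frac1{2\pi}\int\operatorname{tr}M\,dt=\frac{m+n}{2}.$$
The loop $\tilde\ell=e^{-it}\ell$ therefore has winding number $(m-n)/2$. Its family index agrees with that of $\ell$ modulo trivial bundles.

*Show that $\mathcal T_{\tilde\ell}$ is injective.* Suppose $\phi\in\mathcal H$ and $\Pi(\tilde\ell\phi)=0$. Then $\tilde\ell\phi$ has only negative modes. Its coefficient at frequency $-r$ involves only coefficients of $\tilde\ell$ at frequencies at most $-r$, and these decay rapidly. So $\tilde\ell\phi$ is smooth, and hence $\phi$ is smooth.

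The function $\psi=\ell\phi$ has only nonpositive modes. With $D=-i\,d/dt$,
$$0\ \ge\ \langle D\psi,\psi\rangle=\langle D\phi,\phi\rangle+\langle M\phi,\phi\rangle.$$
Both terms on the right are nonnegative, so both vanish. The first forces $\phi$ to be constant. The second then gives $\phi=0$, because $\int M\,dt\succ0$.

The cokernels thus form a bundle of rank $(m-n)/2$, and this bundle represents $\iota(A)$. ∎

*Proof of Proposition 5.* Put $Q=Fg$. Since $\|A-Q\|_\infty<2$, the matrix $Q^\top A$ never has eigenvalue $-1$. Using the principal logarithm, set $A_s=Q\exp(s\log(Q^\top A))$. This homotopy joins $Q$ to $A$ and satisfies $\|A_s-Q\|_\infty\le\|A-Q\|_\infty$.

On $Y$ we have $Q=g$, so every $A_s$ is admissible. Hence $\iota(A)=\iota(Fg)$. The Chern classes of a bundle vanish above its rank, so Lemmas 6 and 7 give $(m-n)/2\ge j$. ∎

### A.4 Gated products

*Proof of Theorem 2.* *Round the factors.* Suppose a gated product $A=B_1\cdots B_L$ is within $\varepsilon\le1/2$ of an orthogonal field. Then $|\det A|\ge(1-\varepsilon)^n$, so every $B_l$ is an invertible symmetric contraction. Let $U_l$ be obtained by replacing each eigenvalue of $B_l$ by its sign. Then
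$$\|B_l-U_l\|=1-\sigma_{\min}(B_l)\le-\log|\det B_l|.$$
Telescoping gives $\|A-U_1\cdots U_L\|\le-\log|\det A|\le2n\varepsilon$.

Since $X$ is connected, each gate rounds to a constant sign diagonal. Each delta factor rounds either to $I$ everywhere or to a reflection everywhere. In the second case $\beta\|k\|^2>1$, so the unit key $k/\|k\|$ is continuous. The identity $SH_k=H_{Sk}S$ moves every sign diagonal to the right. Thus
$$\|A-A'S\|_\infty\le2n\varepsilon,$$
where $S$ is a constant sign diagonal and $A'$ is a product of at most $m$ continuous reflections.

*Choose the target.* Let $g$ be the permutation matrix of an $n$-cycle, and put $Q=Fg$. As shown by Siems et al. (2026), $g-S$ has rank at least $n-1$ for every diagonal $S$. Indeed, one coordinate of a vector in its kernel determines all the others. Hence $\operatorname{fix}(gS)\le1$ for every sign diagonal $S$.

Let $R_S$ be the reflection that negates the fixed line of $gS$, or $I$ if there is no such line. Then $g_S=gSR_S$ has no eigenvalue $1$. Choose $0<\varepsilon_n\le1/2$ with
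$$(2n+1)\varepsilon_n<\min_S\sigma_{\min}(I-g_S).$$
If $\|A-Q\|_\infty\le\varepsilon_n$, then $\|A'R_S-Fg_S\|_\infty<\sigma_{\min}(I-g_S)$. Proposition 5 gives $m+1\ge n+2j$. ∎

## B Upper bounds

### B.1 Moving the keys without changing their product

A *WY pair* consists of $K\in\mathbb R^{n\times m}$ and an invertible $T\in\mathbb R^{m\times m}$ with $T+T^\top=K^\top K$. Its *value* is $I-KT^{-1}K^\top$. For invertible $G$, the pair $(KG,G^\top TG)$ has the same value.

Call a pair *triangular* if $T$ is upper triangular with diagonal entries $1/2$. Equivalently, $K$ has unit columns $k_i$, and $T$ is upper triangular with $T_{ii}=1/2$ and $T_{il}=k_i^\top k_l$ for $i<l$. Block inversion and induction on $m$ give the compact WY formula
$$\mu(K):=H_{k_1}\cdots H_{k_m}=I-KT^{-1}K^\top.$$
Triangular pairs form a compact set. Fix $\Lambda\ge1$ that bounds $\|K\|$, $\|T\|$ and $\|T^{-1}\|$ on this set.

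**Restoring triangular form.** Suppose the leading principal minors of $T$ are nonzero. Write $T=LU$, with $L$ unit lower triangular and $U$ upper triangular, and put $G_0=L^{-\top}$. Then $G_0^\top TG_0=UL^{-\top}$ is upper triangular. Its diagonal entries are nonzero and equal $\|KG_0e_i\|^2/2$. Rescaling the columns of $G_0$ therefore gives a matrix $G$ for which $(KG,G^\top TG)$ is triangular.

This $G$ is a smooth function of $(K,T)$ and equals $I$ on triangular pairs. By compactness, it is defined for all pairs within a sufficiently small distance $s$ of a triangular pair, and there $G=I+O(s)$. The constants depend only on $n$ and $m$.

**Lemma 8 (A dependence among the keys gives a free move).** *Let $(K,T)$ be a WY pair, $Kv=0$, $b=Tv$, and $\|a\|=1$. Whenever $T_s$ is invertible,*
$$K_s=K+s\,ab^\top,\qquad T_s=T+s\,ba^\top K+\tfrac12s^2\,bb^\top$$
*is a WY pair with the same value.*

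*Proof.* Expanding gives $T_s+T_s^\top=K_s^\top K_s$. From $Kv=0$ we get $T^\top v=-b$ and $b^\top v=0$. Hence $T_sv=b$ and $K_sv=0$.

Given $w$, put $z=T^{-1}K^\top w$. Then $b^\top z=-v^\top Tz=-v^\top K^\top w=0$. With $\lambda=s\,a^\top(w-Kz)$,
$$T_s(z+\lambda v)=K^\top w+s(a^\top w)b=K_s^\top w.$$
Therefore $K_sT_s^{-1}K_s^\top w=K_s(z+\lambda v)=Kz=KT^{-1}K^\top w$. ∎

### B.2 Making the keys well conditioned

Let $\mathcal R$ be the manifold of $n\times m$ matrices with unit columns and rank $n$. For $\sigma>0$, the set $\mathcal R_\sigma=\{K\in\mathcal R:\sigma_{\min}(K)\ge\sigma\}$ is compact. We say that a subset of Euclidean space has *dimension at most $p$* if countably many smooth images of $\mathbb R^p$ cover it.

**Lemma 9 (Uniform conditioning).** *For $0<\gamma\le1$ there is $\sigma=\sigma(n,m,\gamma)>0$ with the following property. Let $C$ be compact of dimension at most $p$, and let $K:C\to\mathcal R$ be continuous. Suppose $I-\mu(K(x))$ has at most $f$ singular values below $\gamma$ for every $x$, and $m\ge n+f+p+1$. Then $K$ is homotopic within $\mathcal R$ to a map into $\mathcal R_\sigma$, with $\mu(K(x))$ unchanged throughout.*

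*Proof.* Let $(K,T)$ be the triangular pair and $A=\mu(K)$. Let $P$ be the orthogonal projection onto $\ker K$, and put $\Omega=PTP$. All of these are continuous in $x$. Set $c=\gamma/(4\Lambda^4)$.

*Step 1: At least $p+1$ singular values of $\Omega$ are at least $c$.* Otherwise, since $\dim\ker K\ge f+p+1$, there is a subspace $V\subset\ker K$ of dimension $f+1$ on which $\|\Omega v\|\le c\|v\|$. For $v\in V$, write $Tv=\Omega v+K^\top w$. This defines $w$ uniquely and linearly in $v$. Then
$$\Lambda\|w\|\ge(\Lambda^{-1}-c)\|v\|\ge\frac{\|v\|}{2\Lambda},\qquad (I-A)w=KT^{-1}K^\top w=-KT^{-1}\Omega v.$$
So $v\mapsto w$ is injective, and $\|(I-A)w\|\le2\Lambda^4c\|w\|=\gamma\|w\|/2$ on a space of dimension $f+1$. This contradicts the hypothesis.

*Step 2: Choose a dependence continuously.* Approximate $\Omega$ on $C$ within $c/4$ by a polynomial matrix $\Omega'$. Let $\chi$ be smooth, zero on $(-\infty,c^2/4]$ and positive elsewhere. The smooth matrix field $B=\chi(\Omega'^\top\Omega')$ has rank at least $p+1$ on $C$.

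There is a constant vector $z\in\mathbb R^m$ with $B(x)z\ne0$ for all $x\in C$. To see this, pull $B$ back to one of the copies of $\mathbb R^p$ covering $C$. Near any point that maps into $C$, choose $p+1$ independent rows. The pairs in $\mathbb R^p\times\mathbb R^m$ at which these rows annihilate $z$ form a manifold of dimension $m-1$. Its projection to $\mathbb R^m$ has measure zero. Countably many such sets contain all bad $z$.

The unit vector $v'=Bz/\|Bz\|$ satisfies $\|\Omega'v'\|\ge c/2$. Thus $v=Pv'$ is continuous, and
$$Kv=0,\qquad\|v\|\le1,\qquad\|PTv\|=\|\Omega v'\|\ge c/4.$$

*Step 3: Improve one direction.* Apply Lemma 8 with $a=e_i$, and let $s$ increase from $0$ to a small constant $s_i$. Restore triangular form along the way. The product is unchanged, and the keys move by $O(s_i)$. With $b=Tv$,
$$K_sPb=s\|Pb\|^2e_i.$$
For $s>0$ the range of $K_s$ contains $e_i$, so it also contains the range of $K=K_s-se_ib^\top$. The homotopy therefore stays in $\mathcal R$.

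Take $s_i$ small enough that $\|G^{-1}\|\le2$. At each $x$, the new key matrix maps the vector $z_i=G^{-1}Pb/(s_i\|Pb\|^2)$ to $e_i$, and $\|z_i\|\le8/(cs_i)$.

*Step 4: Improve all directions.* Perform Steps 1–3 for $i=1,\dots,n$. Choose each $s_l$ so small that round $l$ moves the key matrix by at most $cs_i/(16n^2)$ for every $i<l$. These choices depend only on $n,m,\gamma$.

The final keys satisfy $\|Kz_i-e_i\|\le1/(2n)$ for all $i$. With $Z=[z_1,\dots,z_n]$, we get $\|KZ-I\|\le1/2$ and hence $\sigma_{\min}(K)\ge1/(2\|Z\|)$. The norm of $Z$ is bounded in terms of $n,m,\gamma$. ∎

### B.3 Extending a factorization

The map $\mu:\mathcal R\to O(n)$ is a submersion. Indeed, put $k_i'=H_{k_1}\cdots H_{k_{i-1}}k_i$. Varying $k_i$ makes $\dot\mu\mu^{-1}$ range over all matrices $wk_i'^\top-k_i'w^\top$. The vectors $k_i'$ have the same span as the $k_i$, namely $\mathbb R^n$. These matrices therefore span all skew-symmetric matrices.

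For $g$ near $\mu(K)$, lift the shortest geodesic from $\mu(K)$ to $g$, starting at $K$ and moving orthogonally to the fibers of $\mu$. Denote its endpoint by $\operatorname{corr}(K,g)\in\mathcal R$. This map is defined and continuous on an open neighborhood of the graph of $\mu$, and
$$\mu(\operatorname{corr}(K,g))=g,\qquad\operatorname{corr}(K,\mu(K))=K.$$
Every compact subset of $\mathcal R$ has a *correction radius* $r>0$ such that $\operatorname{corr}(K,g)$ is defined whenever $K$ lies in that subset and $\|g-\mu(K)\|<r$.

A *lift* of a field $Q$ is a continuous map $K$ into $\mathcal R$ with $\mu(K)=Q$. A lift on a compact subset extends to a neighborhood of it: extend the keys by Tietze's theorem, normalize them, and apply $\operatorname{corr}$.

**Lemma 10 (Lifting along a cylinder).** *Let $C$ be compact of dimension at most $p$. Let $Q:C\times[0,1]\to O(n)$ be continuous with $\operatorname{fix}(Q)\le f$ everywhere. If $m\ge n+f+p+1$, every lift on $C\times\{0\}$ extends to $C\times[0,1]$.*

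*Proof.* By compactness, there is $\gamma\in(0,1]$ such that $I-Q$ always has at most $f$ singular values below $\gamma$. Take $\sigma$ from Lemma 9 and a correction radius $r$ for $\mathcal R_\sigma$. Choose $\Delta>0$ so that $Q$ changes by less than $r$ over any time interval of length $\Delta$.

Suppose the lift is known up to time $t_0$. Apply Lemma 9 at that time to obtain a homotopy $K^u$, $u\in[0,1]$. Its image is compact, so it has a correction radius $r'>0$. Choose $0<\Delta'\le\Delta$ so that $Q$ changes by less than $r'$ over time $\Delta'$. For $t_0\le t\le\min\{t_0+\Delta,1\}$, define
$$K(x,t)=\operatorname{corr}\big(K^{u(t)}(x),Q(x,t)\big),\qquad u(t)=\min\{1,(t-t_0)/\Delta'\}.$$
This is defined up to time $t_0+\Delta'$ by the choice of $r'$, and afterwards by the choice of $r$. It agrees with the given lift at $t_0$. Since $\Delta$ does not depend on the lift, finitely many steps reach time $1$. ∎

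### B.4 Completing the proof of Theorem 1

Let $Q:X\to O(n)$ be continuous. Choose $m\in\{n+d+2,\,n+d+3\}$ with $(-1)^m=\det Q$.

*Put the target in general position.* The set $\Sigma_f=\{g\in O(n):\operatorname{fix}(g)=f\}$ is a submanifold of codimension $f(f-1)/2$. Indeed, an element is specified by an $f$-plane and an orthogonal map without fixed vectors on its complement.

Approximate $Q$ by a smooth orthogonal field on a neighborhood of $X$. By parametric transversality, for almost every $g\in SO(n)$, the restrictions of $gQ$ to all the subspaces $\mathbb R^e\times\{0\}$, $0\le e\le d$, are transverse to every $\Sigma_f$. Taking $g$ close to $I$, we may assume that $Q$ itself has this property. It suffices to lift this field exactly.

*Start at a vertex.* Transversality gives $\operatorname{fix}(Q(0))\le1$. Factor $Q(0)$ into at most $n$ reflections. The span of the keys contains the range of $I-Q(0)$, so it misses at most one direction. Append cancelling pairs, including one in any missing direction, until there are $m$ keys. This is a lift at $0$.

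*Add one input coordinate.* Let $1\le e\le d$. Suppose a lift is known on the face $D\times\{0\}$, where $D=[0,1]^{e-1}$. We extend it to the face $D\times[0,1]$. Define the compact sets
$$C_f=\{x\in D:\operatorname{fix}(Q(x,t))\ge f\text{ for some }t\in[0,1]\}.$$
Thus $C_0=D$ and $C_{n+1}=\varnothing$. By transversality, $C_f$ has dimension at most
$$p_f=\min\{d-1,\ d-f(f-1)/2\},$$
and it is empty if $p_f<0$. For every $f$ we have $f+p_f\le d+1$, so $m\ge n+f+p_f+1$.

We extend the lift over $C_f\times[0,1]$ for $f=n,n-1,\dots,0$. Suppose it is defined on $(D\times\{0\})\cup(C_{f+1}\times[0,1])$. Extend it to a neighborhood of this set. That neighborhood contains $U\times[0,1]$ for some open $U\supset C_{f+1}$. Choose a continuous $\tau:D\to[0,2]$ that equals $2$ on $C_{f+1}$ and $0$ outside $U$, and keep the lift on $\{t\le\tau(x)\}$.

The compact set $C=\{x\in C_f:\tau(x)\le1\}$ is disjoint from $C_{f+1}$. Lemma 10 therefore applies to
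$$(x,u)\longmapsto Q\big(x,\min\{\tau(x)+u,1\}\big),\qquad x\in C,$$
starting from the known lift at $t=\tau(x)$. Setting $u=t-\tau(x)$ gives a lift on $\{x\in C,\ t\ge\tau(x)\}$. The two lifts agree on the intersection of their closed domains, and together they cover $(D\times\{0\})\cup(C_f\times[0,1])$.

Induction on $f$ and then on $e$ gives a lift on $X$. Hence $h(n,d)\le n+d+3$.

*Exact factorization.* For an arbitrary continuous $Q$, choose $m\in\{2n+d,\,2n+d+1\}$ with $(-1)^m=\det Q$. The real normal form writes $Q(0)$ as a product of $q=\operatorname{rank}(I-Q(0))$ reflections with independent keys. Adding $n-q$ cancelling pairs gives $2n-q$ keys that span $\mathbb R^n$, and further pairs bring the total to $m$. Now apply Lemma 10 once for each input coordinate, with $f=n$ and $p=d-1$. ∎

## C Extra state coordinates

*Proof of Theorem 3(1).* This is an orthogonal form of Whitehead's lemma. The keys $(Qe_i,-e_i)/\sqrt2$, $1\le i\le n$, are orthonormal. The product of their reflections is therefore
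$$J(Q)=I_{2n}-\begin{pmatrix}Q\\-I\end{pmatrix}\begin{pmatrix}Q^\top&-I\end{pmatrix}=\begin{pmatrix}0&Q\\Q^\top&0\end{pmatrix}.$$
Hence $J(Q)J(I)=Q\oplus Q^\top$. In the basis $(e_i,\pm e_i)/\sqrt2$, the matrix $J(I)$ is a sign diagonal. A gate can then supply the fixed reflections, as in the planar construction of Siems et al. (2026). ∎

*Proof of Theorem 3(2).* Put $r=\lfloor(n-1)/2\rfloor$, $b=4r-2$ and $j=\lfloor(d-1)/b\rfloor$. The claim is trivial for $d\le2n$, so assume $d>2n$. By adding unused coordinates, assume $a=2r$, and write $N=n+a$. Negating the last column of $C$ if necessary, we may assume that
$$\nu:M=(S^{N-1})^m\to O(N),\qquad\nu(k_1,\dots,k_m)=H_{k_1}\cdots H_{k_m}C$$
takes values in $SO(N)$. Neither change affects the leading block.

All cohomology below is rational. We use the standard primitive class $\xi\in H^{b+1}(SO(N))$ that transgresses to the $r$th Pontryagin class (Mimura & Toda, 1991). It has three properties:

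- It is the restriction of a class on $SO(N+1)$.
- It vanishes on $SO(2r)$.
- It pairs nontrivially with some element of $\pi_{b+1}(SO(2r+1))$.

*Construct the target.* Since $2r+1\le n$, we can represent that homotopy element by a map $\varphi:\mathbb R^{b+1}\to SO(n)$ equal to $I$ outside the open unit ball. Take $Y\cong(S^b)^j$ and the maps $y_i$ from Lemma 4, and set
$$Q(x)=\varphi(y_1(x))\cdots\varphi(y_j(x)).$$
Then $Q=I$ on $Y$.

*Construct a class on the space of keys.* Let $U$ be an open tubular neighborhood of $I_n\oplus SO(2r)$ in $SO(N)$. Since $\xi$ vanishes on $U$, it lifts to a class $\tilde\xi\in H^{b+1}(SO(N),U)$.

As a map into $SO(N+1)$, $\nu$ extends over $(S^N)^m$, inside which $M$ contracts to a point. Hence $\nu^*\xi=0$. The exact sequence of the pair $(M,\nu^{-1}U)$ then gives a class $\zeta\in H^b(\nu^{-1}U)$ with $\delta\zeta=\nu^*\tilde\xi$.

*Evaluate it on the predicted keys.* Let $k:X\to M$ be keys that achieve error at most $\varepsilon'_n$. The off-diagonal blocks of $\nu(k)$ have norm at most $\sqrt{2\varepsilon'_n}$. For small $\varepsilon'_n$, the field $\nu(k)$ is therefore uniformly close to $Q\oplus Q'$, where $Q':X\to SO(2r)$ is the polar factor of the trailing block.

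Choose $\varepsilon'_n$, depending only on $n$, so that the short geodesics between these two fields stay in $U$ over $Y$. Since $X$ is contractible, $Q'$ deforms to $I$. Thus $\nu(k)$ and $Q\oplus I$ are homotopic as maps $(X,Y)\to(SO(N),U)$, and
$$\delta(k^*\zeta)=(Q\oplus I)^*\tilde\xi\in H^{b+1}(X,Y).$$

Fill the $i$th sphere factor of $Y$ by a singular disc in $X$. By convexity, its image under $(y_1,\dots,y_j)$ is homotopic, relative to its boundary, to the unit ball in the $i$th factor with the other coordinates fixed on their spheres. So $k^*\zeta$ takes the value $\pm\langle\xi,\varphi\rangle\ne0$ on every sphere factor. Since $b$ is even, $(k^*\zeta)^j\ne0$ in $H^{bj}(Y)$.

It follows that $\zeta^j\ne0$ on an open subset of the manifold $M$. Therefore $m(N-1)\ge bj\ge d-b$. Both $N-1$ and $b$ are at most $2n$, so $m\ge d/(2n)-1$. ∎
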